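# Adam under Rare-Event Gradients: A Sharp Noise Threshold at One Event per Memory Window

Claude

*Autonomous unpublished manuscript*

## Abstract

When informative gradients are rare, Adam's behavior depends on the number θ of informative events in one second-moment memory window. A recent theorem covers two extremes: for very small θ the mean update points the wrong way, and for sufficiently large θ a weak, correctly directed mean is accompanied by order-one accumulated noise. We determine the drift and noise asymptotically throughout the range between them, including unequal momenta. The noise has a sharp threshold at θ = 1: it stays bounded above this value and diverges at and below it, even where the drift is correctly directed. Below the threshold, updates accumulated over a polynomially long range of windows converge to a skewed stable law of index 2θ, although each update is bounded. For two-valued gradients, we also prove the signal-suppression inequality at every memory length, with the optimal constant.

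## 1 Introduction

Many parameters receive useful gradients only occasionally. The logit of a rare token, for example, is pushed down slightly on most batches and pushed up strongly when the token appears. At fixed parameters, Adam turns iid negative gradients $g_t$ into stationary updates $Y_t=M_t/\sqrt{V_t}$. Their long-run effect is summarized by the drift and the integrated noise,

$$b=\mathbb EY_0,\qquad \Gamma=\sum_{h\in\mathbb Z}\mathrm{Cov}(Y_0,Y_h).\tag{1}$$

Let $p=\mathbb P(g>0)$ be the probability of an informative gradient, or *hit*. Let $\chi=\mathbb Eg_+/\mathbb Eg_->1$ be the ratio of positive to negative gradient mass, and put $\alpha=1-\beta_2$. For equal momenta and bounded normalized fourth moments, Theorem 2.1 of *Learnable Multipliers* (Anonymous, 2026) gives $b<0$ when $(p/\alpha)\log(1+\chi^2/p)$ is sufficiently small. When $p/\alpha$ is sufficiently large, it gives

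$$0<b\lesssim\sqrt{\Gamma p},\qquad \Gamma=\Theta(1).\tag{2}$$

The theorem does not locate the boundary of (2), and it gives no information about the noise outside the second regime.

**Our contribution.** In Section 2.2, we compute $b$ and $\Gamma$ to leading order for every limit $p/\alpha\to\theta\in(0,\infty)$. This identifies the boundary of (2) and reveals a third regime, with correct drift and divergent noise. Section 2.3 shows that the same threshold separates Gaussian from stable fluctuations. Section 2.4 removes the memory condition from the drift–noise inequality for two-valued gradients and finds its best constant.

Kar (2026) and Kim (2026) study closely related rare-gradient models through their fixed points and expected updates. Appendix A discusses these works and the origins of our tools.

## 2 Adam between the two memory regimes

### 2.1 The effect of a long gap

A heuristic calculation suggests where the threshold lies. Measure time in memory windows of $1/\alpha$ steps.

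1. A gap between hits exceeds length $t$ with probability about $e^{-\theta t}$.
2. During the gap, $V$ decays like $e^{-t}$. The accumulated negative update grows like $e^{t/2}$, so it has a power tail of index $2\theta$.
3. This growth stops when $V$ reaches the floor supplied by the small gradients. As $p\to0$, the cutoff recedes.

The variance should therefore stay bounded exactly when $2\theta>2$. The appendices prove this, accounting for dependence between gaps and for random gradient magnitudes.

### 2.2 The noise threshold

We allow $1-\beta_1=\kappa(1-\beta_2)$ for any fixed $\kappa\ge1$. Equal momenta correspond to $\kappa=1$, and the pair $(0.9,0.95)$ has $\kappa=2$.

**Theorem 2.1** (Sharp noise threshold, informal; App. B)**.** *Let $p\to0$ and $p/\alpha\to\theta\in(0,\infty)$. Fix $\chi$ and the normalized magnitude laws of both signs, with finite fourth moments.*

- *If $\theta>1$, then $\Gamma$ has a finite positive limit. If $\theta\le1$, then $\Gamma\to\infty$.*
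- *There is an explicit $\chi_c(\theta)$, finite exactly when $\theta>1/2$, such that $b<0$ for $\chi<\chi_c(\theta)$ and $0<b\asymp\sqrt p$ for $\chi>\chi_c(\theta)$.*

*Thus (2) holds when $\theta>1$ and $\chi>\chi_c(\theta)$, and fails when $\theta\le1$ or $\chi<\chi_c(\theta)$.*

When the logarithm of the hit magnitude is integrable, the rates are as follows. Here $\theta_p=\log(1-p)/\log\beta_2\to\theta$, and Appendix B gives the leading constants.

| Hits per window | Drift $b$ | Integrated noise $\Gamma$ |
|---|---|---|
| $0<\theta<1/2$ | $\asymp-p^{\theta_p}$ | $\asymp p^{\theta_p-1}$ |
| $1/2<\theta<1$ | $(\text{const}+o(1))\sqrt p$ | $\asymp p^{\theta_p-1}$ |
| $p=\alpha$ | $(\text{const}+o(1))\sqrt p$ | $\asymp\log(1/p)$ |
| $\theta>1$ | $(\text{const}+o(1))\sqrt p$ | finite positive limit |

For example, with equal momenta, a rare token underpredicted by a factor of four has correct drift and divergent noise throughout $2/3<\theta\le1$ (Appendix B.5).

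### 2.3 Gaussian and stable fluctuations

Anonymous (2026) use $b$ and $\Gamma$ as coefficients of a heuristic diffusion model. The next result tests its Gaussian noise assumption at fixed parameters.

**Theorem 2.2** (Accumulated updates, informal; App. C)**.** *For $\theta>1$, the sum of $n$ updates is asymptotically Gaussian whenever $n\alpha\to\infty$. For $\theta<1$ and hit magnitudes with a finite inverse second moment, the centered and rescaled sum converges to a stable law of index $2\theta$ whenever*

$$p^{-1}\ll n\ll p^{-1-\theta_p}.$$

*All jumps of this law point against the population descent direction.*

### 2.4 Signal suppression at every memory length

The quantitative form of (2) in Anonymous (2026) is $b\le16(1-1/\chi)\sqrt{\Gamma p}$, valid for sufficiently long memory. For two-valued gradients, which include the Zipf model at batch size one, no memory condition is needed.

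**Theorem 2.3** (Optimal suppression bound; App. D)**.** *Suppose $g$ takes one positive and one negative value, with $p\le1/2$ and $\chi>1$. For every $\beta_1=\beta_2\in(0,1)$,*

$$b\le 2\,\frac{\chi-1}{\chi+1}\sqrt{\frac{\Gamma p}{1-p}}.\tag{3}$$

*For each $\chi$, the factor $2(\chi-1)/(\chi+1)$ cannot be reduced.*

## 3 Conclusion and discussion

Correct drift and bounded noise impose different requirements on Adam's memory. The drift can become correct once a window holds more than half a hit on average, while bounded noise needs more than one. Between these values, a parameter can move correctly on average and still suffer heavy-tailed excursions in the wrong direction.

Like the theorem they sharpen, our results concern fixed parameters and zero denominator offset. Theorems 2.1 and 2.2 are asymptotic and require the normalized hit law to converge, whereas the earlier sufficient conditions are uniform over a moment class. We leave open the sign of $b$ exactly at $\chi=\chi_c(\theta)$, and whether (3) extends to arbitrary magnitude laws.

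## A Related work

**Rare gradients and biased drift.** Reddi et al. (2018) showed that occasional large gradients can make Adam move the wrong way. Dereich et al. (2025) relate Adam's bias to asymmetry of the data. The closest work is Anonymous (2026), whose setting and coefficients we adopt. We also borrow two devices from its proofs: bounding inverse moments through a Laplace transform, and bounding $\Gamma$ below by projecting onto the hit indicator.

Kar (2026) computes RMSProp's fixed point for periodic token arrivals. For random arrivals, that paper observes a larger bias experimentally and attributes it to the superlinear push accumulated over long gaps. This is the mechanism behind our noise threshold. Kim (2026) bounds the expected positive part of Adam's update for a two-point oracle at $p=1-\beta_2$ by conditioning on the age of the last outlier, a decomposition we use in Appendix C. Neither paper determines the integrated noise or the limit law of accumulated updates.

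**Diffusions and heavy tails.** Malladi et al. (2022) derive Brownian approximations of Adam under a different noise scaling. Gürbüzbalaban et al. (2021) obtain heavy-tailed SGD iterates from multiplicative noise in the parameter recursion. Here the parameters are fixed, and the heavy tail comes from the optimizer state.

**Probabilistic tools.** For constant hit sizes, our limiting second moment is a Dickman Ornstein–Uhlenbeck process (see Grahovac et al., 2024). Our coupling estimate is a form of geometric moment contraction (Wu & Shao, 2004). The Laplace asymptotics follow the standard Karamata–Potter argument, and the stable limit uses the point-process method of Durrett & Resnick (1978).

## B Proof of Theorem 2.1

**Setup.** Put $q=1-p$ and write

$$g_t=m_+I_tZ_t-m_-(1-I_t)W_t.$$

The three sequences are independent and iid, $I_t$ is Bernoulli$(p)$, and $Z_t,W_t>0$ have mean one. Thus $\chi=pm_+/(qm_-)$. Let $K=\mathbb EW^2$, $\beta=\beta_2=1-\alpha$, $\beta_1=1-\kappa\alpha\ge0$, and

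$$M_t=\kappa\alpha\sum_{j\ge0}\beta_1^jg_{t-j},\qquad V_t=\alpha\sum_{j\ge0}\beta^jg_{t-j}^2.$$

Since $\beta_1\le\beta$, Cauchy–Schwarz gives $|Y_t|\le\kappa$.

Limits are taken along a sequence with $\mathbb EZ^4+\mathbb EW^4$ bounded and

$$p\to0,\quad \theta_p=\frac{\log q}{\log\beta}\to\theta\in(0,\infty),\quad \chi\to\chi_*\in[1,\infty],\quad Z\Rightarrow Z_*>0.\tag{4}$$

In particular, $p/\alpha\to\theta$. Bounds hold sufficiently far along the sequence, with constants independent of $p$. We write $\Gamma_{\rm E}$ for Euler's gamma function.

Set $c=p/(\alpha q\chi)\to c_*=\theta/\chi_*$ and $\delta=K\alpha c^2\to0$. With all sums over $j\ge0$, define

$$U_t=\kappa\sum\beta_1^j(IZ)_{t-j},\qquad S_t=\sum\beta^j(IZ^2)_{t-j},\qquad N_t=\sum\beta^jI_{t-j},$$

$$A_t=\kappa\alpha\sum\beta_1^j((1-I)W)_{t-j},\qquad D_t=\frac\alpha K\sum\beta^j((1-I)W^2)_{t-j}.$$

Substitution gives

$$R_t:=\frac{Y_t}{\sqrt\alpha}=\frac{U_t-cA_t}{\sqrt{S_t+\delta D_t}}=H_t-cF_t+\mathcal E_t,\tag{5}$$

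where $F_t=(\delta+S_t)^{-1/2}$, $H_t=U_tF_t$, and the last equality defines $\mathcal E_t$. We have

$$0\le H\le\kappa\sqrt N,\qquad \alpha N\le1,\qquad \mathbb Ee^{N}\le e^{2p/\alpha},\qquad cF\le\alpha^{-1/2}.\tag{6}$$

With $\Psi(s)=\mathbb Ee^{-sS_0}$, put

$$J_k=\mathbb EF_0^k=\frac1{\Gamma_{\rm E}(k/2)}\int_0^\infty s^{k/2-1}e^{-\delta s}\Psi(s)\,ds,\qquad L_\theta=2\int_0^1\frac{z^{\theta-1}}{\sqrt{1-z}}\,dz.$$

For the limiting coefficients, take a rate-$\theta$ Poisson process $(t_i)$ on $\mathbb R$ with iid marks $z_i$ distributed as $Z_*$. Define

$$U(t)=\kappa\sum_{t_i\le t}z_ie^{-\kappa(t-t_i)},\qquad S(t)=\sum_{t_i\le t}z_i^2e^{-(t-t_i)},\qquad \rho_x(t)=\frac{U(t)-x}{\sqrt{S(t)}},$$

$$\mu=\mathbb E\rho_0(0)>0,\qquad \sigma^2(x)=\int_{\mathbb R}\mathrm{Cov}(\rho_x(0),\rho_x(t))\,dt.$$

**Proposition B.1** (Drift and noise)**.** *Under (4), the series defining $\Gamma$ converges absolutely, and*

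$$b=\sqrt\alpha\,(\mu-cJ_1+o(1)),\qquad \Gamma\sim\begin{cases}\sigma^2(c_*),&\theta>1,\\ \sigma^2(0)+L_\theta c^2J_2,&\theta\le1.\end{cases}\tag{7}$$

*The values of $\sigma^2$ appearing here are finite and positive.*

We first evaluate $J_k$, then remove $\mathcal E$, and finally compute the covariances of the remaining terms.

### B.1 Small denominators

**Lemma B.2** (Laplace transform and inverse moments)**.** *Fix $0<\zeta<\theta$.*

*(a) For $x\ge1$, the ratio $\Psi(xu)/\Psi(u)$ is at least $qx^{-\theta_p}$ for all $u>0$, and at most $Cx^{-\zeta}$ for all $u\ge1$. If $u\to\infty$ along the sequence, the ratio tends to $x^{-\theta}$ for every $x>0$.*

*(b) $\mathbb ES_0^{-\zeta}$ is bounded.*

*(c) If $\theta>k/2$, then $J_k\to\mathbb ES(0)^{-k/2}<\infty$. Otherwise $J_k\to\infty$. If $\theta<k/2$, then*

$$J_k\sim\frac{\Gamma_{\rm E}(k/2-\theta)}{\Gamma_{\rm E}(k/2)}\,\delta^{-k/2}\Psi(1/\delta).\tag{8}$$

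*(d) If $\log Z$ is uniformly integrable, then $\Psi(s)\sim(\varrho s)^{-\theta_p}$ whenever $s\to\infty$. Here $\varrho=\exp(\gamma+\mathbb E\log Z_*^2)$ and $\gamma$ is Euler's constant.*

*Proof.* (a) Let $\phi(s)=1-\mathbb Ee^{-sZ^2}$, an increasing function. Independence gives $\Psi(s)=(1-p\phi(s))\Psi(\beta s)$. Iterate this identity and round $\log x/|\log\beta|$ up or down to obtain

$$qx^{-\theta_p}\le\frac{\Psi(xu)}{\Psi(u)}\le e^p\,x^{-p\phi(u)/|\log\beta|}\qquad(x\ge1).$$

Since $Z\Rightarrow Z_*>0$, we have $\phi(u)\to1$ whenever $u\to\infty$. This proves the ratio limit, taking reciprocals for $x<1$. It also proves the upper bound for $u$ above a fixed $u_0$. Monotonicity extends that bound to $1\le u\le u_0$.

(b) Choose $\zeta'\in(\zeta,\theta)$ and integrate $\Psi(s)\le C\min(1,s^{-\zeta'})$ against $s^{\zeta-1}/\Gamma_{\rm E}(\zeta)$.

(c) On bounded time intervals, the marked hits $(\alpha t,Z_t)$ converge to the marked Poisson process. Hits older than $\ell/\alpha$ contribute $O(e^{-\ell})$ in mean to $U$ and $S$. Hence

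$$(U_0,S_0,U_h,S_h)\Rightarrow(U(0),S(0),U(t),S(t))\quad\text{when }\alpha h\to t.\tag{9}$$

For $\theta>k/2$, part (b) supplies uniform integrability. For $\theta\le k/2$, use Fatou's lemma and $\Psi(s)\ge q\Psi(1)s^{-\theta_p}$ for $s\ge1$. Here $\Psi(1)\ge e^{-\mathbb ES_0}$ is bounded below.

For (8), substitute $s=y/\delta$. The ratio $\Psi(y/\delta)/\Psi(1/\delta)$ tends to $y^{-\theta}$ and is at most $C\max(1,y^{-\zeta'})$ for any $\zeta'\in(\theta,k/2)$. Dominated convergence applies.

(d) We have $-\log\Psi(s)=-\sum_j\log(1-p\phi(\beta^js))$, and

$$-\log(1-p\phi)=|\log q|\,\phi+O(p^2\phi(1-\phi)).$$

The integral $\int_0^\infty\phi(1-\phi)\,du/u$ is bounded because $\mathbb EZ^2$ and $\mathbb E|\log Z|$ are. Comparing the monotone sum with its integral therefore gives, uniformly in $s$,

$$-\log\Psi(s)=\theta_p\,\mathbb E\,\mathrm{Ein}(sZ^2)+O(p),\qquad \mathrm{Ein}(x)=\int_0^x\frac{1-e^{-u}}u\,du.$$

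The standard bound $0\le\mathrm{Ein}(x)-\log x-\gamma\le\log(1+1/x)$ and uniform integrability finish the proof. □

### B.2 Temporal dependence and the frequent gradients

For a stationary process $X$ and $h\ge0$, let $X_h'$ be its value after replacing all inputs at times $\le0$ by independent copies. If $\widetilde X_0$ depends only on the original inputs at those times, then

$$\mathrm{Cov}(\widetilde X_0,X_h)=\mathbb E[\widetilde X_0(X_h-X_h')].\tag{10}$$

**Lemma B.3** (Forgetting the past)**.** *Let $X$ be a linear combination of $R,H,F$ with bounded coefficients. For $1\le r<r'<\infty$, there is $\tau>0$ such that*

$$\|X_h-X_h'\|_r\le C\beta^{\tau h}(1+\|X_0\|_{r'}).$$

*Proof.* Each of $R_h,H_h,F_h$ has the form $u/\sqrt v$ with $v\ge S_h$, $\mathbb E|u|\le C$, and $\mathbb E|u-u'|+\mathbb E|v-v'|\le C\beta^h$. Moreover,

$$\left|\frac u{\sqrt v}-\frac{u'}{\sqrt{v'}}\right|\le|u-u'|S_h^{-1/2}+|u'||v-v'|\left(S_h^{-3/2}+(S_h')^{-3/2}\right).$$

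Choose $0<\eta<\min(1/3,2\theta/9)$. Hölder's inequality with three factors and Lemma B.2(b) give $\mathbb E|X_h-X_h'|^\eta\le C\beta^{\eta h}$. Now interpolate between the moments of orders $\eta$ and $r'$. □

Since $R$ is bounded for each $p$, this lemma and (10) prove absolute convergence in (1). Define

$$\langle X,\widetilde X\rangle=\alpha\sum_{h\in\mathbb Z}\mathrm{Cov}(X_0,\widetilde X_h).$$

This form is symmetric and positive semidefinite, being a limit of normalized covariances of partial sums. We have $\Gamma=\langle R,R\rangle$.

**Lemma B.4** (Averaging the frequent gradients)**.** *For some $r>2$, $\|\mathcal E_0\|_r\to0$. Consequently, $\alpha\sum_h|\mathrm{Cov}(\mathcal E_0,\mathcal E_h)|\to0$.*

*Proof.* The variable $D$ has mean $q$. It is a sum of independent nonnegative terms whose second moments total $O(\alpha)$. Chernoff's bound with $e^{-x}\le1-x+x^2/2$ gives $\mathbb P(D<1/2)\le e^{-1/(C\alpha)}$. Since $|\mathcal E|\le C\alpha^{-1/2}$, this event is negligible.

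The ratio $(S+\delta D)^{-1/2}/F$ lies between $1$ and $D^{-1/2}$. Thus, on $D\ge1/2$,

$$|\mathcal E|\le C(H+cF)\big(\min(1,|D-1|)+|A-1|\big).$$

Condition on all $(I_t,Z_t)$, which fixes $H,F,N$. The conditional means of $D$ and $A$ differ from one by at most $\kappa\alpha N$. Their conditional variances are $O(\alpha)$, and the conditional fourth central moment of $A$ is $O(\alpha^2)$. For $2<r\le4$, it follows that

$$\mathbb E[|\mathcal E|^r;D\ge1/2]\le C\alpha\,\mathbb E[(1+N)(H^r+(cF)^r)].$$

Fix $0<\eta<\min(1,\theta)$. Cauchy–Schwarz and Lemma B.2(b) bound $\mathbb E[(1+N)F^\eta]$. By (6), the right side is then at most $C(\alpha+\alpha^{1-(r-\eta)/2})$, which vanishes for $2<r<2+\eta$.

Finally, (10) and Lemma B.3 give $|\mathrm{Cov}(\mathcal E_0,\mathcal E_h)|\le C\|\mathcal E_0\|_2\beta^{\tau|h|}$. □

### B.3 The divergent covariance

**Lemma B.5** (Noise from long gaps)**.** *If $0<\theta\le1$, then for any positive sequence $\delta\to0$, the autocovariances of $F$ are nonnegative and $\langle F,F\rangle\sim L_\theta J_2$.*

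*Proof.* The variable $S_h-\beta^hS_0$ is independent of $S_0$ and has Laplace transform $\Psi(r)/\Psi(\beta^hr)$. Using $F=\pi^{-1/2}\int_0^\infty s^{-1/2}e^{-s(\delta+S)}ds$, we obtain

$$\mathrm{Cov}(F_0,F_h)=\frac1\pi\int_0^\infty\!\!\int_0^\infty\frac{e^{-\delta(s+r)}}{\sqrt{sr}}\,\Psi(r)\,\Xi(s,\beta^hr)\,ds\,dr,\tag{11}$$

where $\Xi(s,u)=\Psi(s+u)/\Psi(u)-\Psi(s)$. Two decreasing functions of $S_0$ are positively correlated, so $\Xi\ge0$. For $0<\zeta<\theta$, we also have

$$\Xi(s,u)\le C\min\{1,(u/s)^\zeta\}.\tag{12}$$

For $u\ge1$ this follows from Lemma B.2(a). For $u<1$, use $\Xi\le1$ and $\Xi\le\Psi(s)(1/\Psi(u)-1)\le Cus^{-\zeta}$.

**Below the threshold.** Suppose $\theta<1$, and choose $\max(0,\theta-1/2)<\zeta<\min(\theta,1/2)$. Substitute $s=x/\delta$ and $r=y/\delta$ in (11), and divide by $\delta^{-1}\Psi(1/\delta)$. For any $\zeta'\in(\theta,\zeta+1/2)$, the integrand is at most

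$$C\beta^{\zeta h}e^{-x-y}x^{-1/2-\zeta}y^{\zeta-1/2}\max(1,y^{-\zeta'}),$$

which is integrable. When $\alpha h\to t$, the normalized covariance therefore tends to

$$\frac1\pi\iint\frac{e^{-x-y}}{\sqrt{xy}}(y+xe^t)^{-\theta}\,dx\,dy=\Gamma_{\rm E}(1-\theta)\,\mathbb E(1-v+ve^t)^{-\theta}.$$

Here we changed variables to $x+y$ and $v=x/(x+y)$, so $v$ has the arcsine law on $(0,1)$. The factor $\beta^{\zeta h}$ justifies summing over lags. By (8),

$$\frac{\langle F,F\rangle}{J_2}\to2\,\mathbb E\int_0^\infty(1-v+ve^t)^{-\theta}dt=2\int_0^1z^{\theta-1}\,\mathbb E\frac1{1-z(1-v)}\,dz=L_\theta.$$

We used the substitution $z=(1-v+ve^t)^{-1}$ and the arcsine identity $\mathbb E(1-z(1-v))^{-1}=(1-z)^{-1/2}$.

**At the threshold.** Suppose $\theta=1$. Let $r$ be random with density $e^{-\delta r}\Psi(r)/J_2$. Then (11) reads

$$\frac{\mathrm{Cov}(F_0,F_h)}{J_2}=\beta^{h/2}\,\mathbb E\,\mathcal I(\beta^hr),\qquad \mathcal I(u)=\frac1\pi\int_0^\infty\frac{e^{-\delta ux}}{\sqrt x}\,\Xi(ux,u)\,dx.$$

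By (12) with $\zeta>1/2$, the function $\mathcal I$ is uniformly bounded. Whenever $u\to\infty$ and $\delta u\to0$, it tends to $\pi^{-1}\int_0^\infty x^{-1/2}(1+x)^{-1}dx=1$.

Since $J_2\to\infty$, we have $r\to\infty$ in probability. Fatou's lemma gives

$$\frac{\delta J_2}{\Psi(1/\delta)}=\int_0^\infty e^{-y}\frac{\Psi(y/\delta)}{\Psi(1/\delta)}\,dy\to\infty,$$

so $\mathbb P(\delta r>\varepsilon)\le\Psi(\varepsilon/\delta)/(\delta J_2)\to0$ for every $\varepsilon>0$. Thus $\mathrm{Cov}(F_0,F_h)/J_2\to e^{-t/2}$ when $\alpha h\to t$, with the uniform bound $C\beta^{h/2}$. Summing over lags gives $\langle F,F\rangle/J_2\to4=L_1$. □

### B.4 Assembling the coefficients

*Proof of Proposition B.1.* **Drift.** By (6) and (9), $\mathbb EH_0\to\mu$. Take expectations in (5) and apply Lemma B.4.

**Noise.** If $\theta>1$, then $H-cF$ is bounded in $L^r$ for some $r>2$. Its covariances converge by (9) and are at most $C\beta^{\tau|h|}$ in absolute value by Lemma B.3. Hence $\langle H-cF,H-cF\rangle\to\sigma^2(c_*)<\infty$. The same argument gives $\langle H,H\rangle\to\sigma^2(0)<\infty$ for every $\theta$.

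If $\theta\le1$, use (10), Hölder's inequality and Lemma B.3 to obtain

$$\begin{aligned}|\mathrm{Cov}(F_0,H_h)|+|\mathrm{Cov}(H_0,F_h)|&\le\|F_0\|_{3/2}\|H_h-H_h'\|_3+\|H_0\|_4\|F_h-F_h'\|_{4/3}\\&\le C\beta^{\tau h}(1+\|F_0\|_{3/2}).\end{aligned}$$

A small positive moment of $F_0$ is bounded, while $\|F_0\|_2\to\infty$. Interpolation gives $\|F_0\|_{3/2}=o(\sqrt{J_2})$, so $\langle H,F\rangle=o(\sqrt{J_2})$. Lemma B.5 now yields

$$\langle H-cF,H-cF\rangle=\sigma^2(0)+L_\theta c^2J_2+o(1+c^2J_2).$$

By Lemma B.4, adding $\mathcal E$ changes the square root of this quantity by $o(1)$ in either regime. It remains to prove positivity.

**Positivity.** Take $x=c_*$ if $\theta>1$, and $x=0$ otherwise. Let $\Delta_z(t)$ be the change in $\rho_x(t)$ caused by inserting a point with mark $z$ at time zero. Insertion changes the numerator by $\kappa ze^{-\kappa t}$ and the squared denominator by $z^2e^{-t}$. The new ratio is bounded in absolute value by $\rho_0(t)+\kappa+xS(t)^{-1/2}$. The argument of Lemma B.3 therefore gives $\mathbb E|\Delta_{Z_*}(t)|\le Ce^{-\tau t}$ for an independent mark $Z_*$. Define

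$$\Phi=\int_0^\infty\mathbb E[\Delta_{Z_*}(t)\mid U(0),S(0),Z_*]\,dt.$$

The Poisson martingale representation (Last & Penrose, 2011) gives, for a square-integrable functional $X$,

$$\mathrm{Var}X=\theta\iint\mathbb E\big[\mathbb E[\mathsf D_{u,z}X\mid\mathcal F_{u-}]^2\big]\,du\,\mathbb P(Z_*\in dz).$$

Here $\mathsf D_{u,z}X$ is the change caused by inserting $(u,z)$, and $\mathcal F_{u-}$ is the history before $u$. Apply this to $X=\int_0^T\rho_x(t)\,dt$, retain $u\in[0,T]$, and divide by $T$. The Markov property and Fatou's lemma give $\sigma^2(x)\ge\theta\,\mathbb E\Phi^2$.

If $\kappa=1$ and $Z_*\equiv1$, then $\rho_x=\sqrt S-x/\sqrt S$ is strictly increasing in $S$, so $\Phi>0$.

In every other case, the law of $(U(0),S(0))$ has an absolutely continuous component. To see this, condition on all marks and on all arrival times except the latest two. The map from their ages $s_1<s_2$ to $(U(0),S(0))$ has nonzero Jacobian unless $z_2e^{-(\kappa-1)s_1}=z_1e^{-(\kappa-1)s_2}$. For $\kappa>1$ this equality has probability zero. For $\kappa=1$ it fails whenever $z_1\ne z_2$.

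Since $\rho_x(t)$ is affine in $U(0)$, we can write $\Phi=\Phi_0(S(0),Z_*)-U(0)\Phi_1(S(0),Z_*)$, where

$$\Phi_1(s,z)=\int_0^\infty e^{-\kappa t}\,\mathbb E\big[S(t)^{-1/2}-(S(t)+z^2e^{-t})^{-1/2}\mid S(0)=s\big]\,dt.$$

This coefficient is positive, and it is finite because $S(t)\ge se^{-t}$. If $\Phi=0$ almost surely, fixing a suitable $z$ would make $U(0)$ a measurable function of $S(0)$. A graph has planar measure zero, which contradicts the absolutely continuous component. Hence $\sigma^2(x)>0$. □

Define $\chi_c(\theta)=\theta\,\mathbb ES(0)^{-1/2}/\mu$ for $\theta>1/2$, and $\chi_c(\theta)=\infty$ otherwise.

**Corollary B.6** (Phase boundaries and rates)**.** *Assume (4) with $\chi_*<\infty$.*

*(a) $\Gamma$ has a finite positive limit if $\theta>1$ and tends to infinity if $\theta\le1$.*

*(b) Eventually $0<b\asymp\sqrt p$ if $\chi_*>\chi_c(\theta)$, and $b<0$ if $\chi_*<\chi_c(\theta)$. The latter conclusion also holds when $\theta_p\to0$.*

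*(c) If $\log Z$ is uniformly integrable, then*

$$\Gamma\sim\frac{L_\theta\Gamma_{\rm E}(1-\theta)}{K\alpha}\Big(\frac\delta\varrho\Big)^{\theta_p}\quad(\theta<1),\qquad \Gamma\sim\frac{4\log(1/p)}{\varrho\chi_*^2}\quad(p=\alpha),$$

$$b\sim-\frac{\Gamma_{\rm E}(1/2-\theta)}{\sqrt{\pi K}}\Big(\frac\delta\varrho\Big)^{\theta_p}\quad(\theta<1/2).$$

*Proof.* Here $c_*>0$, $\delta\asymp p$ and $c^2/\delta=1/(K\alpha)$. For $\theta>0$, all claims follow by substituting Lemma B.2 into (7).

Suppose $\theta_p\to0$, and normalize $m_-=1$, so $\mathbb Eg^2\le C/p$. Let $n$ be the least integer with $\beta^n\le p$. With probability $q^n\ge qp^{\theta_p}$, the last $n$ steps contain no hit. Conditional on this event, $\mathbb EV\le C$, $\mathbb EA\ge1-p$ and $\mathbb EA^2\le K$. The Paley–Zygmund and Markov inequalities bound the conditional mean of $A/\sqrt V$ below by a positive constant. Since $Y\le\kappa\sqrt{\alpha N}-A/\sqrt V$ and $\alpha\mathbb EN=p$, we get $b\le\kappa\sqrt p-p^{\theta_p}/C$, which is eventually negative. □

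For bounded $\chi$, part (b) also removes the logarithmic factor from the earlier wrong-way condition.

### B.5 Zipf interpretation

For a token of frequency $p_i$ and predicted probability $q_i$, the negative logit gradient is $\mathrm{Binomial}(B,p_i)/B-q_i$. Suppose $Bp_i\to0$ and $p_i/q_i\to\chi_*\in(1,\infty)$. Then $p\sim Bp_i$, $W=1$ and $Z\Rightarrow1$. Moreover, $Z$ is bounded away from zero and has bounded fourth moments. The noise threshold is therefore $Bp_i\sim1-\beta_2$.

For equal momenta, $U(0)=S(0)$ has Laplace transform $e^{-\theta\mathrm{Ein}(s)}\le(1+s)^{-\theta}$. The right side is the transform of a Gamma$(\theta)$ variable. For $\theta>1/2$, the Laplace representations of $x^{-1/2}$ and $x^{1/2}$ give

$$\mathbb ES(0)^{-1/2}\le\frac{\Gamma_{\rm E}(\theta-\frac12)}{\Gamma_{\rm E}(\theta)},\qquad \mu\ge\frac{\Gamma_{\rm E}(\theta+\frac12)}{\Gamma_{\rm E}(\theta)},\qquad \chi_c(\theta)\le\frac{2\theta}{2\theta-1}.$$

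Thus, for $\chi_*\ge2$, conclusion (2) holds if and only if $\theta>1$. Taking $\chi_*=4$ gives the example in Section 2.2.

## C Proof of Theorem 2.2

### C.1 Above the threshold

**Proposition C.1** (Gaussian limit)**.** *Under (4), if $\theta>1$ and $n\alpha\to\infty$, then $n^{-1/2}\sum_{t=1}^n(Y_t-b)\Rightarrow\mathcal N(0,\sigma^2(c_*))$.*

*Proof.* By Appendix B, $R$ is bounded in $L^r$ for some $r>2$, and its covariances are $O(\beta^{\tau|h|})$. The variance of the normalized sum therefore tends to $\sigma^2(c_*)$.

Fix $\ell$, and let $\widehat R_t$ be the conditional expectation of $R_t$ given its latest $m=\lceil\ell/\alpha\rceil$ inputs. For $X=R-\widehat R$, Lemma B.3 gives $\|X_0\|_2\le C\beta^{\tau m}$. Treating $h<m$ and $h\ge m$ separately gives $\|X_h-X_h'\|_2\le C\beta^{\tau h}$, uniformly in $\ell$. By (10), replacing $R$ with $\widehat R$ changes the normalized sum by a centered term of variance at most $Ce^{-\tau\ell}$.

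Sums of $\alpha\widehat R_t$ over consecutive blocks of length $m$ are stationary, 1-dependent and bounded in $L^r$. Such arrays obey the central limit theorem when the number of blocks diverges and the variance per block has a positive limit (Berk, 1973). For large $\ell$, this applies along every subsequence on which that variance converges. The incomplete last block is negligible. Letting $\ell\to\infty$ proves the claim. □

### C.2 Below the threshold

**Proposition C.2** (Stable limit)**.** *Assume (4) with $\theta<1$, $\chi_*<\infty$ and $\mathbb EZ^{-2}$ bounded. Suppose $np\to\infty$ and $np^{1+\theta_p}\to0$, and set $a=(np)^{1/(2\theta_p)}$. There are deterministic centerings $b_n$ such that*

$$\frac{\sqrt\alpha}a\Big(\sum_{t=1}^nY_t-b_n\Big)\Rightarrow-c_*\xi.$$

*Here $\xi$ is $2\theta$-stable. Its Lévy measure is supported on $(0,\infty)$ and has tail $\omega(2/y)^{2\theta}$, where $\omega=\mathbb E(Z_*^2+S(0))^{-\theta}\in(0,\infty)$ with $Z_*$ independent of $S(0)$.*

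*Proof.* The assumptions give $a\to\infty$, $\delta a^2\to0$ and $n\alpha/a^2\to0$. By Appendix B, $(\alpha/a)\sum_{t\le n}(H_t+\mathcal E_t)$ has variance $O(n\alpha/a^2)$. Define

$$T(f)=\alpha\sum_{t=1}^nf(a^2S_t),\qquad f_d(y)=(d+y)^{-1/2},\qquad j_d(x)=\int_x^\infty f_d(y)\frac{dy}y.$$

By (5), it suffices to show that $T(f_{\delta a^2})-\mathbb ET(f_1)\Rightarrow\xi$.

**Small values of $S$.** Write $S_0=Q\beta^G$, where $G$ is the age of the latest hit and $Q$ is the value of $S$ at that hit. These variables are independent, and $\mathbb P(G\ge k)=q^k$. Also, $Q$ has the law of $Z^2+\beta S_0$ with independent summands. Therefore

$$np\,\mathbb P(a^2Q\beta^G\le x\mid Q)=(1+O(p))\min\{np,(x/Q)^{\theta_p}\}.\tag{13}$$

Since $Q\ge Z^2$ and $\theta<1$, the variables $Q^{-\theta_p}$ are uniformly integrable. Hence, for all $x>0$,

$$np\,\mathbb P(a^2S_0\le x)\to\omega x^\theta,\qquad np\,\mathbb P(a^2S_0\le x)\le Cx^{\theta_p}.\tag{14}$$

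**The long gaps form a Poisson process.** Let $0<t_1<t_2<\cdots$ be the hit times. Put $Q_k=S_{t_k}$ and $x_k=a^2S_{t_{k+1}-1}$. Given the history through $t_k$, formula (13) describes $x_k$ with $Q=Q_k$.

The recursion $Q_{k+1}=\beta^{t_{k+1}-t_k}Q_k+Z_{t_{k+1}}^2$ has mean contraction factor $p\beta/(1-q\beta)\to\theta/(1+\theta)<1$, and $\mathbb EQ_k$ is bounded. Bounded Lipschitz functions of $Q_k$ thus forget the initial state geometrically and have uniformly summable covariances. They obey the weak law of large numbers. Truncation using $Q_k\ge Z_{t_k}^2$ extends this law to the right side of (13). For $u,x>0$, we obtain

$$\sum_{k\le unp}\mathbb P(x_k\le x\mid\mathcal F_{t_k})\to u\omega x^\theta\quad\text{in probability}.$$

A union bound gives $\mathbb P(\min_{k\le unp}a^2Q_k\le y)\le Cunp\,y/a^2\to0$ for every $y$. The largest summand therefore tends to zero in probability.

For an adapted array, convergence of these sums of conditional probabilities, with a vanishing largest summand, implies Poisson convergence (Durrett & Resnick, 1978, applied to $1/x_k$). Specifically, the points $(k/(np),x_k)$ converge to a Poisson process with intensity $du\,\nu(dx)$, where $\nu([0,x])=\omega x^\theta$.

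**Summing within gaps.** Let $f$ be continuous on $(0,\infty)$ and vanish above $y_0$. Only gaps with $x_k\le y_0$ contribute to $T(f)$, and their number is tight. With probability tending to one, each such complete gap starts above $y_0$. It then contributes the Riemann sum $\alpha\sum_{j\ge0}f(x_k\beta^{-j})$.

The initial incomplete gap is negligible because $a^2S_0\beta^{t_1}\to\infty$ in probability. The final one is negligible because there are $np(1+o_{\mathbb P}(1))$ hits up to time $n$, and the limit process has no point at $u=1$. Thus

$$T(f)\Rightarrow\sum_{x\in\Pi}\int_x^\infty f(y)\frac{dy}y,\tag{15}$$

where $\Pi$ is a Poisson process with intensity $\nu$.

The same argument allows $f$ to vary with $p$ and converge locally uniformly. It also allows a uniform tail bound $O(y^{-3/2})$, since by (14) truncation at $y_0$ then costs $O(y_0^{\theta_p-3/2})$ in mean. For fixed $d>1$, we conclude that

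$$T(f_{\delta a^2}-f_d)\Rightarrow\sum_{x\in\Pi}(j_0-j_d)(x).$$

Integration by parts and (14) also give $\mathbb ET(f_1-f_d)\to\int(j_1-j_d)\,d\nu$.

**Removing the cutoff.** Decompose

$$T(f_{\delta a^2})-\mathbb ET(f_1)=\big[T(f_{\delta a^2}-f_d)-\mathbb ET(f_1-f_d)\big]+\big[T(f_d)-\mathbb ET(f_d)\big].$$

Apply Lemma B.5 and (8) with $d/a^2$ in place of $\delta$, and then use (14). This gives

$$\limsup\mathrm{Var}\,T(f_d)\le C\limsup\frac{n\alpha}d\Psi(a^2/d)\le Cd^{\theta-1}.$$

The second bracket is therefore negligible as $d\to\infty$. The first has limiting characteristic exponent

$$\int\big(e^{iu(j_0-j_d)}-1-iu(j_1-j_d)\big)\,d\nu.$$

Uniformly in $d>1$, the integrand is $O(1+|\log x|)$ for $x\le1$ and $O(1/x)$ for $x\ge1$. Both bounds are $\nu$-integrable. Since $j_d\to0$ and $j_0(x)=2/\sqrt x$, the exponent tends to

$$\int\big(e^{2iu/\sqrt x}-1-iu\,j_1(x)\big)\,\nu(dx).$$

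The image of $\nu$ under $x\mapsto2/\sqrt x$ has tail $\omega(2/y)^{2\theta}$. The compensator $j_1$ differs from $j_0\mathbf 1\{j_0\le1\}$ by a $\nu$-integrable function, which only shifts the law. This is the stated stable limit. □

## D Proof of Theorem 2.3

**Setup.** Rescale so that $g\in\{m,-1\}$, where $m=\chi q/p\ge\chi$. Put

$$w_j=(m+1)\alpha\beta^j,\qquad y=\sum_{j\ge0}w_jI_{-j},\qquad v(y)=1+(m-1)y.$$

Then $M_0=y-1$, $V_0=v(y)$ and $\mathbb Ey=\chi q+p\le\chi$. Thus $Y_0=f(y)$, with

$$f(y)=\frac{y-1}{\sqrt{v(y)}},\qquad f'(y)=\frac{v(y)+m}{2v(y)^{3/2}}.$$

The function $f$ is increasing, concave and Lipschitz on $[0,\infty)$. In particular, the covariances of $Y$ decay geometrically.

**A lower bound on the noise.** Let $y_j=y-w_jI_{-j}$. By independence and concavity,

$$\mathrm{Cov}(Y_0,I_{-j})=pq\,\mathbb E[f(y_j+w_j)-f(y_j)]\ge q\,\mathbb E[w_jI_{-j}f'(y)].$$

Cauchy–Schwarz for integrated covariances gives $\sum_j\mathrm{Cov}(Y_0,I_{-j})\le\sqrt{\Gamma pq}$. Hence

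$$\mathbb E[yf'(y)]\le\sqrt{\Gamma p/q}.\tag{16}$$

**An upper bound on the drift.** Write $v=v(y)$. Using $my=v-(1-y)$ and then $1-y\le(\chi-y)/\chi$, we obtain

$$(\chi+1)f(y)-2(\chi-1)yf'(y)=\frac{2(y-\chi)}{\sqrt v}+\frac{(\chi-1)(1-y)}{v^{3/2}}\le(y-\chi)\psi(v),\tag{17}$$

where $\psi(v)=2v^{-1/2}-(1-1/\chi)v^{-3/2}$.

The function $\psi$ increases up to $v=\frac32(1-1/\chi)<\chi$ and decreases afterwards. Put $v_*=v(\chi)\ge\chi$. Then

$$\psi(1)=1+1/\chi\ge2/\sqrt\chi\ge\psi(v_*)>0.$$

It follows that $\psi\ge\psi(v_*)$ on $[1,v_*]$ and $\psi\le\psi(v_*)$ on $[v_*,\infty)$. The right side of (17) is therefore at most $(y-\chi)\psi(v_*)$, whose mean is nonpositive. Hence $(\chi+1)b\le2(\chi-1)\mathbb E[yf'(y)]$, and (16) proves (3).

**Optimality.** For a fixed gradient law with finite fourth moment, $b$ and $\Gamma$ converge as $\beta\to1$ to the coefficients of the update linearized at the mean moments (Anonymous, 2026, Proposition J.5). Here these coefficients are $f(\mathbb Ey)$ and $(m+1)^2pq\,f'(\mathbb Ey)^2$. Substitution gives

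$$\lim_{\beta\to1}\frac b{\sqrt{\Gamma p/q}}=2\,\frac{\chi-1}{\chi+1}\cdot\frac{q(p+\chi^2q)}{(p+\chi q)^2}.$$

The last factor tends to one as $p\to0$. □
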